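\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Rp}{\mathbb{R}_{++}}
\newcommand{\TR}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,ref=\arabic*,leftmargin=*}
\newcommand{\pf}{\par\nobreak Proof:\quad}

\title{Optimal rates for the weight update of multiple kernel learning\\
under elastic-net and $p$-concave constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Updating the kernel weights in multiple kernel learning amounts to minimizing a weighted sum of reciprocals over the unit ball of a norm. For the elastic net, Citi proved that a simple fixed-point iteration converges, but gave no rate. We show that this iteration converges for all $p$-concave norms if and only if $p<3$, and we find its sharp linear rate; the elastic net has $p=2$. We then determine the optimal performance of all deterministic first-order methods, uniformly in the dimension. The best uniform factor by which $m$ gradient evaluations can reduce the logarithmic error is exactly $(\frac{p-1}{p+1})^m$, and reducing it from $\Delta$ to $\epsilon$ takes $\Theta\bigl(p\log(1+\frac{\Delta}{\log p})+\frac{p}{\log p}\log\frac1\epsilon\bigr)$ evaluations. For the elastic net on $Q$ kernels, a closed-form Newton method needs $O(Q\log\log\frac1\epsilon)$ operations on every input.
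\end{abstract}

\section{Introduction}

This paper studies the step of multiple kernel learning (MKL) in which the kernel weights are optimized for a fixed classifier. Under an $L_p$ constraint the step has a closed form \citep{xu,kloft}. Under the elastic-net constraint of \citet{yang}, it was solved iteratively by \citet{citi,citimm}. The main result of \citet{citi} is that the map $x\mapsto\sqrt{\beta/\nabla s(x)}$, where $s$ is the elastic-net norm, leads to the solution from every positive starting point. The proof uses Zangwill's theorem and does not bound the number of iterations.

We strengthen that result in three ways. First, we obtain the sharp rate of the iteration and the exact range of $p$ for which it works on all $p$-concave norms (Theorem~\ref{th:citi}). Second, we find the optimal complexity of the problem for every $p\ge2$, with matching upper and lower bounds (Theorem~\ref{th:main}). Near the solution the problem has condition number of order $p$, so one might expect momentum to save a factor $\sqrt p$. It saves a factor $\log p$, and no deterministic first-order method saves more. Third, for the elastic net itself we give a method whose error after $m$ linear-time steps is below $11\cdot81^{-2^m}$, whatever the data (Theorem~\ref{th:newton}).

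Several neighbouring problems have been studied. With linear constraints, our objective is that of $\alpha$-fair packing with $\alpha=2$, for which \citet{dfo} analyse multiplicative updates; \citet{criado} accelerate the case $\alpha=1$. Dimension-free linear rates for related fixed-point maps in information theory were proved by \citet{tsai} and \citet{chu}, using the Hilbert and Thompson metrics. Obstacles to acceleration are known for $L_\infty$-smooth functions \citep{guzman} and for relatively smooth functions \citep{dragomir,aguirre}. These works concern other function classes, and we know of no earlier tight bounds for the present one.

Section~\ref{sec:mkl} sets up the problem and states the complexity theorem. Sections~\ref{sec:wsr} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:newton} treats the elastic net, and Section~\ref{sec:disc} discusses the scope of the results. The longer proofs are in the appendix.

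\subsection{Notation}

Vectors have $Q$ entries, indexed by $i$. We write $\Rp^Q$ for the open positive orthant, $\succ$ and $\succeq$ for the entrywise orders, $\one$ for the all-ones vector and $\circ$ for the entrywise product. Powers, quotients, logarithms and minima of vectors are also entrywise. Logarithms are natural. Throughout,
\[
p\ge2,\qquad r=\frac{p}{p-1},\qquad \varrho=\frac{p-1}{p+1}=\frac1{2r-1},\qquad \kappa=\frac1{2r}.
\]

\section{Norm-constrained MKL problem}\label{sec:mkl}

\subsection{Formulation of the weight update}

An MKL classifier is a sum of functions $f_1,\dots,f_Q$, one for each kernel. It is trained by minimizing a loss plus $\frac12\sum_i\|f_i\|^2/\theta_i$, with weights $\theta\succeq0$ in the unit ball of a norm $s$. Block coordinate descent alternates between an SVM problem in the $f_i$ and the problem
\begin{equation}\label{eq:wsr}
\operatorname*{minimize}_{\theta\succ0}\ \sum_i\frac{\beta_i}{\theta_i}\qquad\text{subject to}\quad s(\theta)\le1,
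\end{equation}
where $\beta_i=\|f_i\|^2$. Like \citet{citi}, we assume $\beta\succ0$ and substitute $\theta=x/s(x)$. The task becomes the minimization over $\Rp^Q$ of
\[
h(x)=s(x)\,g(x),\qquad g(x)=\sum_i\beta_i/x_i .
\]
We denote the minimum by $h^*$ and measure progress by $\err(x)=\log(h(x)/h^*)$.

\subsection{Admissible constraints}

Let $\Sp_p$ be the class of differentiable convex functions $s:\Rp^Q\to\Rp$, positively homogeneous of degree one and with $\nabla s\succ0$, for which $u\mapsto s(u^{1/p})^p$ is concave. The last property is $p$-concavity with constant one, in the terminology of Banach lattices \citep{lt}. For $q=\nabla s(x)$, Euler's identity and the two tangent-plane inequalities read
\begin{equation}\label{eq:class}
q\TR x=s(x),\qquad q\TR z\le s(z),\qquad
s(z)^p\le s(x)^{p-1}\sum_iq_ix_i^{1-p}z_i^p\qquad(z\succ0).
\end{equation}
Conversely, the last inequality, for all $x$ and $z$, implies $p$-concavity.

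The class contains the weighted $L_a$ norms with $1\le a\le p$. It is closed under composition, because a nondecreasing concave function of concave functions is concave. It therefore contains mixed norms and overlapping-group norms with exponents in $[1,p]$. In particular, $\Sp_2$ contains
\begin{equation}\label{eq:elnet}
s(x)=\tfrac\eta2\|x\|_1+\sqrt{\tfrac{\eta^2}4\|x\|_1^2+(1-\eta)\|x\|_2^2},\qquad 0\le\eta\le1,
\end{equation}
whose unit ball is the elastic net $\eta\|\theta\|_1+(1-\eta)\|\theta\|_2^2\le1$. For this norm, the inequalities in \eqref{eq:class} are Theorem~4 of \citet{citi}.

\subsection{Complexity of the weight update}

A \emph{method} is a deterministic procedure that receives $p$, $Q$, $\beta$, a point $x^{(0)}$ and a number $\Delta\ge\err(x^{(0)})$. It learns about $s\in\Sp_p$ through \emph{calls}, each returning $s$ and $\nabla s$ at a point of $\Rp^Q$ of its choice. Its other computations are unrestricted, and it may output any point of $\Rp^Q$.

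Let $\mathcal R_p(m,\Delta)$ be the infimum, over methods making $m$ calls, of the worst-case error of the output over all instances of all dimensions. Let $\mathcal N_p(\Delta,\epsilon)$ be the least $m$ with $\mathcal R_p(m,\Delta)\le\epsilon$.

\begin{theorem}\label{th:main}
Let $p\ge2$ and $\Delta\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $m\ge0$,
\[
\varrho^m\Delta-(1-\varrho^m)\log(2m+2)-3\ \le\ \mathcal R_p(m,\Delta)\ \le\ \varrho^m\Delta .
\]
In particular, $\sup_{\Delta\ge1}\mathcal R_p(m,\Delta)/\Delta=\varrho^m$.
\item For $0<\epsilon\le1/10$, up to absolute constant factors,
\[
\mathcal N_p(\Delta,\epsilon)\ \asymp\ p\log\Bigl(1+\frac{\Delta}{\log p}\Bigr)+\frac p{\log p}\log\frac1\epsilon .
\]
\end{enumerate}
The upper bounds are attained with $O(Q)$ operations per call.
\end{theorem}

\section{Norm-constrained weighted sum of reciprocals}\label{sec:wsr}

The substitution $x=\beta\circ x'$ preserves $\Sp_p$ and commutes with the algorithms of this section. We state the algorithms for general $\beta$ and take $\beta=\one$ in their analysis.

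\subsection{Additive objective function}

Put $F=s+g$ and $L=\sqrt{h^*}$. The function $F$ is strictly convex. Its sublevel sets are compact subsets of $\Rp^Q$, since $F(x)\ge\nabla s(\one)\TR x+g(x)$. It thus has a unique minimizer $x^*$, to which every minimizing sequence converges. As $\min_{c>0}F(cx)=2\sqrt{h(x)}$, the point $x^*$ also minimizes $h$, and
\[
s(x^*)=g(x^*)=L,\qquad q^*:=\nabla s(x^*)=(x^*)^{-2}.
\]
The convex set $K=\{q\succ0: q\TR z\le s(z)\text{ for all }z\succ0\}$ contains every gradient of $s$.

\begin{lemma}\label{le:dual}
Let $q'\in K$, $x\succ0$ and $q=\nabla s(x)$. Then
\[
\text{\rm(a)}\quad\sum_i\sqrt{q_i'}\le L=\sum_i\sqrt{q_i^*},\qquad\qquad
\text{\rm(b)}\quad\sum_ix_iq_i^{1-r}(q_i')^r\le s(x).
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $(\sum_i\sqrt{q_i'})^2\le((q')\TR x^*)\,g(x^*)\le h^*$, which gives (a). Let $\Sigma$ be the sum in (b) and put $z=x\circ(q'/q)^{r-1}$. Both $(q')\TR z$ and $\sum_iq_ix_i^{1-p}z_i^p$ equal $\Sigma$. Hence \eqref{eq:class} gives $\Sigma^p\le s(z)^p\le s(x)^{p-1}\Sigma$.
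\end{proof}

\subsection{Iterative minimization algorithms}

We consider three iterations. The first is that of \citet{citi}:
\begin{equation}\label{eq:citi}
x^{(m+1)}=\bigl(\beta/\nabla s(x^{(m)})\bigr)^{1/2}.
\end{equation}
The second minimizes the product of $g$ and the upper bound on $s$ in \eqref{eq:class}:
\begin{equation}\label{eq:power}
x^{(m+1)}=T(x^{(m)}),\qquad T(x)=\bigl(\beta\circ x^{p-1}/\nabla s(x)\bigr)^{1/(p+1)}.
\end{equation}
For $p=2$ this is the alternative update suggested, without a rate, in Section~3.5 of \citet{citi}.

The third couples $T$ with a running average of gradients, following the linear-coupling pattern of \citet{allenzhu}.

\begin{algo}\label{al:acc}
Let $\tau=\log p/(20p)$. Rescale $x^{(0)}$ so that $s(x^{(0)})=g(x^{(0)})$, and set $\bar q^{(0)}=\nabla s(x^{(0)})$. For $m=0,1,\dots$ compute
\begin{align*}
y&=T(x^{(m)}),\\
x^{(m+1)}&=(1-\tau)\,y+\tau\min\bigl\{(\beta/\bar q^{(m)})^{1/2},\,2y\bigr\},\\
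\bar q^{(m+1)}&=(1-\tau)\,\bar q^{(m)}+\tau\,\nabla s(x^{(m+1)}).
\end{align*}
\end{algo}

Each of the three makes one call per iteration.

\subsection{Convergence analysis}

\begin{theorem}\label{th:citi}
Let $s\in\Sp_p$ with $2\le p<3$. From every $x^{(0)}\succ0$, the iterates \eqref{eq:citi} converge to $x^*$ and
\[
\err(x^{(m)})\le\Bigl(\frac{p-1}2\Bigr)^{m-1}\log\frac{s(x^{(1)})}L\qquad(m\ge1).
\]
If $p=2$, then $\err(x^{(m+1)})\le\frac12\err(x^{(m)})$ for all $m\ge0$. These factors cannot be lowered. For every $p\ge3$ there is a norm in $\Sp_p$ for which the iteration fails to converge.
\end{theorem}
\begin{proof}
Let $x=x^{(m)}$ with $m\ge1$, $q=\nabla s(x)$ and $z=q^{-1/2}$. The vector $x^{-2}$ is the previous gradient and so lies in $K$. Lemma~\ref{le:dual} gives $g(x)\le L$ and $\sum_ix_i^{1-2r}q_i^{1-r}\le s(x)$. With $\lambda=(p-1)(p-2)/2\in[0,1)$, comparison of exponents shows that
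\[
q_ix_i^{1-p}z_i^p=\bigl(x_i^{1-2r}q_i^{1-r}\bigr)^\lambda\,(1/x_i)^{1-\lambda}.
\]
By \eqref{eq:class} and H\"older's inequality,
\begin{equation}\label{eq:citistep}
s(z)^p\le s(x)^{p-1+\lambda}\,g(x)^{1-\lambda}.
\end{equation}
Since $p-1+\lambda=p(p-1)/2$, we obtain $s(z)/L\le(s(x)/L)^{(p-1)/2}$. Together with $g(x^{(m)})\le L$, this proves the bound and shows that $F(x^{(m)})\to2L$.

If $p=2$, then $\lambda=0$ and \eqref{eq:citistep} holds for every $x\succ0$. Thus $s(z)^2\le h(x)$ and $g(z)^2\le h^*$, so $h(z)^2\le h(x)h^*$. (For the elastic net, these two estimates appear separately in \citealp{citi}.)

Finally, take $Q=2$, $s=\|\cdot\|_p$ and $t=\frac12\log(x_1/x_2)$. An iteration multiplies $t$ by $-(p-1)/2$, so for $p\ge3$ there is no convergence unless $t=0$. Moreover, $\err(x)=\frac1p\log\cosh(pt)+\log\cosh t=2|t|+O(1)$. Gradients have unit $L_r$ norm, so $1\le g(x^{(1)})\le2$ and $\log(s(x^{(1)})/L)=\err(x^{(1)})+O(1)$. Letting the initial $t$ tend to infinity proves sharpness.
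\end{proof}

The second iteration works for all $p$ and has a smaller factor.

\begin{theorem}\label{th:power}
For every $s\in\Sp_p$ and $x\succ0$, we have $\err(T(x))\le\varrho\,\err(x)$.
\end{theorem}
\begin{proof}
Put $y=T(x)$ and $q=\nabla s(x)$. Since $x_iq_i^{1-r}=y_i^{2r-1}$, Lemma~\ref{le:dual}(b) becomes
\begin{equation}\label{eq:half}
\sum_iy_i^{2r-1}(q_i')^r\le s(x)\qquad(q'\in K).
\end{equation}
Take $q'=\nabla s(y)$ and observe that
\[
q_i'y_i=\bigl(y_i^{2r-1}(q_i')^r\bigr)^\varrho\bigl(\sqrt{q_i'}\bigr)^{1-\varrho},\qquad
1/y_i=(1/x_i)^\varrho\bigl(\sqrt{q_i}\bigr)^{1-\varrho}.
\]
H\"older's inequality and Lemma~\ref{le:dual}(a) give $s(y)\le s(x)^\varrho L^{1-\varrho}$ and $g(y)\le g(x)^\varrho L^{1-\varrho}$. The product of these bounds is the claim.
\end{proof}

To analyse Algorithm~\ref{al:acc}, we test the upper bound built at one iterate against the gradient at the next, as is done for optimized gradient methods in Euclidean space \citep{kim}. This reduces the analysis to a scalar inequality, proved in Appendix~\ref{ap:scalar}.

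\begin{lemma}\label{le:scalar}
Let $\tau=\log p/(20p)$, $u,\nu>0$ and $\xi=1-\tau+\tau\min\{1/\nu,2\}$. Then
\[
u\xi+\frac1\xi-2\sqrt{(1-\tau)\nu^2+\tau u}\ \le\ (1-\tau)\Bigl(\frac{u^r}r+1+\frac1p-2\nu\Bigr).
\]
\end{lemma}

\begin{theorem}\label{th:acc}
For $s\in\Sp_p$, the gap $\Gamma_m=F(x^{(m)})-2\sum_i(\beta_i\bar q^{(m)}_i)^{1/2}$ of Algorithm~\ref{al:acc} satisfies $\Gamma_{m+1}\le(1-\tau)\Gamma_m$. Consequently,
\[
\err(x^{(m)})\le2\,(1-\tau)^m\,e^{\err(x^{(0)})/2}.
\]
\end{theorem}
\begin{proof}
Let $x=x^{(m)}$, $q=\nabla s(x)$ and $q'=\nabla s(x^{(m+1)})$. Put
\[
u_i=q_i'y_i^2,\qquad \nu_i=y_i(\bar q_i^{(m)})^{1/2},\qquad \xi_i=x_i^{(m+1)}/y_i .
\]
Since $1/y_i=(q_ix_i)^{1/(p+1)}(1/x_i)^{p/(p+1)}$, the weighted arithmetic--geometric mean inequality gives $(1+\frac1p)g(y)\le\frac1ps(x)+g(x)$. Adding $1/r$ times \eqref{eq:half} yields
\[
\sum_i\frac1{y_i}\Bigl(\frac{u_i^r}r+1+\frac1p-2\nu_i\Bigr)\le\Gamma_m .
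\]
On the other hand, Euler's identity gives
\[
\Gamma_{m+1}=\sum_i\frac1{y_i}\Bigl(u_i\xi_i+\frac1{\xi_i}-2\sqrt{(1-\tau)\nu_i^2+\tau u_i}\Bigr).
\]
Lemma~\ref{le:scalar} now proves the contraction. Because $\bar q^{(m)}\in K$, we have $F(x^{(m)})-2L\le\Gamma_m$. Hence $\err(x^{(m)})\le2\log\frac{F(x^{(m)})}{2L}\le\Gamma_m/L$. The claim follows from $\Gamma_0\le F(x^{(0)})=2\sqrt{h(x^{(0)})}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Part (a) follows from Theorem~\ref{th:power}. For (b), put $u=\Delta/\log p$. As $\varrho\le e^{-2/p}$, the error is at most $\min\{\Delta,\log p\}$ after $\lceil\frac p2\log\max\{u,1\}\rceil$ steps of \eqref{eq:power}. By Theorem~\ref{th:acc}, a further $\lceil10p\min\{u,1\}+\frac{20p}{\log p}\log\frac2\epsilon\rceil$ steps of Algorithm~\ref{al:acc} suffice. Both $\log\max\{u,1\}$ and $\min\{u,1\}$ are at most $2\log(1+u)$.
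\end{proof}

\subsection{Stopping condition}

The quantity $\ell(x)=\sum_i\sqrt{\beta_i\nabla_is(x)}$ determines the error up to a factor $p$:
\[
\err(x)\le\log\frac{h(x)}{\ell(x)^2}\le p\,\err(x).
\]
The left inequality is Lemma~\ref{le:dual}(a). For the right one, write
$\sqrt{q_i^*}=(x_iq_i^{1-r}(q_i^*)^r)^\kappa(1/x_i)^\kappa(\sqrt{q_i})^{1/p}$, where $2\kappa+1/p=1$. H\"older's inequality and Lemma~\ref{le:dual}(b) give $L\le h(x)^\kappa\ell(x)^{1/p}$, that is, $\log(L/\ell(x))\le\frac{p-1}2\err(x)$.

For $p=2$ and the iteration \eqref{eq:citi}, we have $g(x^{(m+1)})=\ell(x^{(m)})$ and $s(x^{(m+1)})^2\le h(x^{(m)})$. The ratio $s/g$ on which \citet{citi} bases termination therefore satisfies
\[
\log\frac{s(x^{(m+1)})}{g(x^{(m+1)})}\le\err(x^{(m)})\le2^{-m}\err(x^{(0)}).
\]

\section{Lower bounds}\label{sec:lower}

\subsection{Construction of hard norms}

We use a resisting oracle \citep{ny}: the norm is built while the method runs, consistently with all earlier answers. The following lemma, proved in Appendix~\ref{ap:interp}, provides the consistency test. It plays the role that the interpolation conditions of \citet{taylor} play for smooth convex functions. For $x,a\succ0$, define the \emph{normal}
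\[
c(x,a)=\frac{x\circ a^{-1/p}}{x\TR a^{1/r}},\qquad\text{so that}\quad c(x,a)\TR a=1 .
\]

\begin{lemma}\label{le:interp}
For a finite nonempty set $V\subset\Rp^Q$, let $s_V(x)=\max_{a\in\conv V}x\TR a^{1/r}$. Then $s_V\in\Sp_p$, the maximizer $a$ is unique, and $\nabla s_V(x)=a^{1/r}$. A point $a\in\conv V$ is the maximizer if and only if $c(x,a)\TR v\le1$ for all $v\in V$.
\end{lemma}

New points of $V$ will be large on a small set of coordinates, chosen so that the earlier normals cannot distinguish it from a random set. Call $t\in[0,1]^Q$ \emph{$\delta$-balanced} for $w^1,\dots,w^n\in\mathbb R^Q$ if $(w^k)\TR t=\delta\,(w^k)\TR\one$ for all $k$ and at most $n$ entries of $t$ lie outside $\{0,1\}$. Such a $t$ exists for every $\delta\in[0,1]$. Indeed, the equations cut out of the cube a polytope containing $\delta\one$, and any vertex of that polytope qualifies. This rounding device is standard in discrepancy theory \citep{beck}.

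\subsection{Complexity analysis}

The next two theorems are proved in Appendices~\ref{ap:far} and~\ref{ap:near}. In both, $\beta=x^{(0)}=\one$, and $\hat x$ is the output of an arbitrary method making $m$ calls.

\begin{theorem}\label{th:far}
If $\Delta\ge1$ and $Q\ge(m+3)^3e^\Delta$, there is $s\in\Sp_p$ with $\err(\one)\le\Delta$ and
\[
\err(\hat x)\ge\varrho^m\Delta-(1-\varrho^m)\log(2m+2)-3 .
\]
\end{theorem}

\begin{theorem}\label{th:near}
Let $G_*=(8p)^{-8(m+1)/p}$. If $Q\ge2(m+2)^2(8p)^{16}G_*^{-2}$, there is $s\in\Sp_p$ with $\err(\one)\le\log2$ and $\err(\hat x)\ge G_*/3$.
\end{theorem}

Note that the dimension in Theorem~\ref{th:near} is polynomial in $p$ and in the inverse of the accuracy.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Part (a) is Theorem~\ref{th:far}. For (b), let $m=\mathcal N_p(\Delta,\epsilon)$.

At least one call is needed. The norms $x_1+9x_2$ and $9x_1+x_2$ both have $h^*=16$ and $h(\one)=20$. At any point one of them has $h\ge20$, and $\log\frac{20}{16}>\epsilon$.

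Theorem~\ref{th:near}, with $\log(8p)\le4\log p$ and $3\le\epsilon^{-1/2}$, then gives
\[
2m\ge m+1\ge\frac{p\log(1/(3\epsilon))}{8\log(8p)}\ge\frac p{64\log p}\log\frac1\epsilon .
\]
If $\Delta<8$ this suffices, since the first term in (b) is then at most $8p/\log p$.

Let $\Delta\ge8$, $\mu=m/p$ and $\Lambda=\log(2m+2)$. Part (a) and $\epsilon\le1$ imply $\Delta-4\le(\varrho^{-m}-1)(\Lambda+4)$. Here $\varrho^{-m}\le e^{4\mu}$ and $\Lambda+4\le4+\log(2p)+\mu\le8e^\mu\log p$. Hence $\Delta/2\le8(e^{5\mu}-1)\log p$, and
\[
m\ge\frac p5\log\Bigl(1+\frac\Delta{16\log p}\Bigr)\ge\frac p{80}\log\Bigl(1+\frac\Delta{\log p}\Bigr).\qedhere
\]
\end{proof}

\section{Elastic-net constrained Newton method}\label{sec:newton}

The lower bounds concern a norm that is known only through calls. A method written for the explicit norm \eqref{eq:elnet} can be much faster. We assume $0<\eta<1$, since the two endpoints have closed-form solutions.

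\subsection{Algorithm}

Put $\psi(u)=\eta+2(1-\eta)u$. On the surface $s(\theta)=1$, the gradient of $s$ is proportional to $\psi(\theta)$. The solution $\theta^*$ of \eqref{eq:wsr} therefore satisfies
\begin{equation}\label{eq:kkt}
(\theta_i^*)^2\,\psi(\theta_i^*)=\mu^*\beta_i\qquad\text{for some }\mu^*>0 .
\end{equation}
The classical approach to such systems is a search over the multiplier \citep{patriksson}. We instead apply Newton's method in the variables $\log\theta$, from a starting point that always lies in the region of quadratic convergence.

\begin{algo}\label{al:newton}
Define
\[
z(\mu)=\min\Bigl\{\Bigl(\frac{\mu\beta}\eta\Bigr)^{1/2},\Bigl(\frac{\mu\beta}{2-2\eta}\Bigr)^{1/3}\Bigr\},\quad
\mu_0=\min\Bigl\{\frac1{\eta(\sum_i\beta_i^{1/2})^2},\ \frac2{\sqrt{1-\eta}\,(\sum_i\beta_i^{2/3})^{3/2}}\Bigr\},
\]
and start from $\theta^{(0)}=z(\mu_0)/s(z(\mu_0))$. Given $\theta=\theta^{(m)}$, compute
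\[
w_i=\frac{\theta_i\psi(\theta_i)}{\theta\TR\psi(\theta)},\qquad
d_i=3-\frac\eta{\psi(\theta_i)},\qquad
l_i=\log\frac{\beta_i}{\theta_i^2\psi(\theta_i)},\qquad
\bar l=\frac{\sum_iw_il_i/d_i}{\sum_iw_i/d_i}.
\]
Then set $y_i=\theta_i\exp\bigl((l_i-\bar l)/d_i\bigr)$ and $\theta^{(m+1)}=y/s(y)$.
\end{algo}

\subsection{Convergence analysis}

\begin{theorem}\label{th:newton}
For all $Q$, $\beta\succ0$ and $0<\eta<1$, the iterates of Algorithm~\ref{al:newton} are feasible and satisfy
\[
\max_i\Bigl|\log\frac{\theta_i^{(m)}}{\theta_i^*}\Bigr|\le\frac{16}3\cdot9^{-2^m},\qquad
\err(\theta^{(m)})<11\cdot81^{-2^m}.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:newton}. Every weight, however small, is thus found to relative accuracy $\epsilon$ with $O(Q\log\log(1/\epsilon))$ arithmetic operations and evaluations of elementary functions. Three iterations bring $\err$ below $10^{-14}$.

\section{Discussion and Conclusions}\label{sec:disc}

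For the elastic net, the iteration of \citet{citi} at least halves the error at each step, the cube-root update divides it by at least three, and Algorithm~\ref{al:newton} converges quadratically with absolute constants. For general $p$-concave constraints, the iteration \eqref{eq:power} followed by Algorithm~\ref{al:acc} is optimal up to a constant factor, jointly in $p$, the initial error and the target accuracy.

All of these are worst-case statements in exact arithmetic, and no experiments are reported. The lower bounds cover deterministic methods in sufficiently high dimension. The results concern the weight update, and they do not bound the number of SVM problems solved in the outer MKL loop.

\appendix
\section{Proofs of theorems}

The proofs below are broken into numbered claims, in the format of \citet{lamport}.

\subsection{Proof of Lemma~\ref{le:scalar}}\label{ap:scalar}

Put $a=|u-1|$, $R=\sqrt{(1-\tau)\nu^2+\tau u}$ and
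\[
D=\frac{u^r}r+\frac1p-u,\qquad \Xi=u\xi+\frac1\xi-2R-(1-\tau)(u+1-2\nu).
\]
We must show that $\Xi\le(1-\tau)D$. Note that $\tau\le1/(20e)<1/50$.

\begin{steps}
\item\label{s:D1} $D\ge\frac a{2p}\log(1+a)$.
\pf From $u^r\ge u+(r-1)u\log u$ we get $pD\ge u\log u-u+1$. For $u\le1$ the right side is at least $a^2/2$. For $u\ge1$ it equals $(1+a)\log(1+a)-a$, and the claim is equivalent to the standard bound $\log(1+a)\ge2a/(2+a)$.

\item\label{s:D2} $(1-\tau)D\ge4\tau a\min\{4\tau a,1\}$.
\pf By concavity and monotonicity, $\log(1+a)\ge\min\{4\tau a,1\}\log(1+\frac1{4\tau})$. Also $\frac1{4\tau}=5p/\log p\ge\sqrt p$. Step~\ref{s:D1} therefore gives $D\ge5\tau a\min\{4\tau a,1\}$.

\item\label{s:id} If $\nu\ge\frac12$, then $\displaystyle\Xi=\frac{(R-\nu)^2}\nu-\frac{\tau(1-\tau)(\nu-1)^2}{\nu\xi}$.
\pf Here $\xi=1-\tau+\tau/\nu$. Expanding the square shows that $\Xi-(R-\nu)^2/\nu=1/\xi-(1-\tau+\tau\nu)$. Now use $(1-\tau+\tau\nu)\xi=1+\tau(1-\tau)(\nu-1)^2/\nu$.

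\item\label{s:big} The lemma holds for $\nu\ge\frac12$.
\pf Let $R_1=\sqrt{(1-\tau)\nu^2+\tau}$, so that $R_1\ge\frac12$. Then
\[
|R_1-\nu|=\frac{\tau|1-\nu^2|}{R_1+\nu}\le\tfrac32\tau|\nu-1| .
\]
Since $|R^2-R_1^2|=\tau a$, we also have $(R-R_1)^2\le\min\{4\tau^2a^2,\tau a\}$. Hence
\[
\frac{(R-\nu)^2}\nu\le\frac{9\tau^2(\nu-1)^2}{2\nu}+4\tau a\min\{4\tau a,1\}.
\]
The negative term in step~\ref{s:id} absorbs the first summand, because $\xi\le1+\tau$ and $\frac92\tau\le\frac{1-\tau}{1+\tau}$. Step~\ref{s:D2} bounds the second summand.

\item Q.E.D.
\pf For $\nu\le\frac12$ we have $\xi=1+\tau$ and
\[
\Xi=2\tau u+\frac{\tau^2}{1+\tau}-2R+2(1-\tau)\nu .
\]
If $u\ge\frac14$, then $R\ge\nu$ and $\partial\Xi/\partial\nu=2(1-\tau)(1-\nu/R)\ge0$ throughout this range. The claim then follows from step~\ref{s:big} at $\nu=\frac12$. If $u<\frac14$, the bound $R\ge(1-\tau)\nu+\tau\sqrt u$ gives $\Xi\le\tau^2$, while step~\ref{s:D2} gives $(1-\tau)D\ge9\tau^2$.
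\end{steps}

\subsection{Proof of Lemma~\ref{le:interp}}\label{ap:interp}

\begin{steps}
\item The maximizer is unique and is characterized as stated.
\pf The objective is strictly concave in $a$. Its gradient is a positive multiple of $c(x,a)$, and $c(x,a)\TR a=1$.

\item The function $s_V$ is convex, homogeneous and differentiable, with gradient $a^{1/r}\succ0$.
\pf It is the support function of a compact set, and the maximizer is unique (Danskin's theorem).

\item Q.E.D.
\pf Let $q=a^{1/r}$ and $c=c(x,a)$. For $v\in\conv V$, H\"older's inequality gives
\[
(z\TR v^{1/r})^p\le(c\TR v)^{p-1}\sum_ic_i^{1-p}z_i^p\le\sum_ic_i^{1-p}z_i^p .
\]
Since $c_i^{1-p}=s_V(x)^{p-1}q_ix_i^{1-p}$, maximizing over $v$ gives the last inequality of \eqref{eq:class}.
\end{steps}

\subsection{Proof of Theorem~\ref{th:far}}\label{ap:far}

Put $G_0=e^\Delta-1$ and define a decreasing sequence by $(2m+2)G_j=((2m+2)G_0)^{\varrho^j}$. Let $M_j=((m+1)G_j)^2$ and $\delta_j=G_j/M_j$.

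\begin{steps}
\item It suffices to assume $G_m>9$ and to achieve $\err(\one)\le\Delta$ and $\err(\hat x)\ge\log(G_m/9)$.
\pf Since $G_0\ge e^\Delta/2$ and $\log18<3$, the claimed bound is at most $\log(G_m/9)$. If $G_m\le9$ it holds trivially, with $s=\|\cdot\|_1$.

\item Construction. There are rounds $j=0,\dots,m$. The point $x^j$ is the next query for $j<m$, and $x^m=\hat x$. In round $j$, choose $t^j$ to be $\delta_j$-balanced for $\one$, $x^j$ and all normals recorded so far. These are at most $m+3$ vectors. Put
\[
v^j=(\one+M_jt^j)^r,\qquad V_j=\{v^0,\dots,v^j\}.
\]
Answer according to $s_{V_j}$ and record the normal of $s_{V_j}$ at $x^j$. In round $0$, also record its normal at $\one$. The final norm is $s=s_{V_m}$.

\item\label{f:room} If a normal $c$ is recorded at $x$ in round $j$, then $s_{V_j}(x)\ge(1+G_j)\one\TR x$ and $c\TR\one\le1/(1+G_j)$.
\pf By balance, $x\TR(v^j)^{1/r}=(1+G_j)\one\TR x$. The maximizer satisfies $a\succeq\one$, so $c\TR\one\le\one\TR x/s_{V_j}(x)$.

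\item\label{f:cons} The value and gradient at every recorded point are those of $s$.
\pf By Lemma~\ref{le:interp}, we need $c\TR v^j\le1$ whenever $c$ was recorded in a round $k<j$. For $t\in[0,1]$ and $M\ge3$, the mean value theorem and $r\le e^{r-1}$ give
\[
(1+Mt)^r\le1+r(1+M)^{r-1}Mt\le1+(4M)^{r-1}Mt .
\]
Since $2r-1=1/\varrho$, the definition of the $G_j$ gives $(4M_j)^{r-1}G_j=G_{j-1}$. By balance and step~\ref{f:room}, $c\TR v^j\le(1+G_{j-1})\,c\TR\one\le1$.

\item\label{f:opt} $Q\le L\le3Q$.
\pf By Lemma~\ref{le:interp}, $1\le q_i^*\le\max_j(1+M_jt_i^j)$. The support of $t^j$ has at most $\delta_jQ+m+3$ elements, and $\delta_j\sqrt{M_j}=1/(m+1)$. Therefore
\[
Q\le L=\sum_i\sqrt{q_i^*}\le Q+\sum_{j=0}^m\sqrt{M_j}\,(\delta_jQ+m+3)\le2Q+(m+3)^3e^\Delta\le3Q .
\]

\item Q.E.D.
\pf As $V_0$ is a singleton, step~\ref{f:cons} gives $h(\one)=(1+G_0)Q^2=e^\Delta Q^2$. Steps~\ref{f:room} and~\ref{f:cons}, with Cauchy--Schwarz, give $h(\hat x)\ge(1+G_m)Q^2$. Now apply step~\ref{f:opt}.
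\end{steps}

\subsection{Proof of Theorem~\ref{th:near}}\label{ap:near}

Here the optimum has to be controlled to high accuracy, so the construction is centred on a vector $b$ that moves from round to round. Set
\[
B=(8p)^6,\qquad N=4pB,\qquad \vartheta=(2N)^{-1/p}=(8p)^{-7/p},\qquad G_j=(8p)^{-8j/p}.
\]
There are rounds $j=0,\dots,m$, the last of which treats $\hat x$ as a query. We maintain finite sets $V,\mathcal C\subset\Rp^Q$ and a vector $b\succeq\one$. At the start of round $j$, both sets have at most $j+1$ elements and, for all $c\in\mathcal C$ and $v\in V$,
\[
\text{(i)}\ \ c\TR v\le1,\qquad
\text{(ii)}\ \ (1+G_j)\,c\TR b\le1,\qquad
\text{(iii)}\ \ \sum_ib_i^{\kappa-1}v_i\le\sum_ib_i^\kappa .
\]
These hold initially with $V=\{\one\}$, $b=\one$ and $\mathcal C=\{\one/(2Q)\}$.

Consider round $j$, with query $x$. Write $G=G_j$, $G'=G_{j+1}$, $\delta=G/N$ and $\gamma=\vartheta G/(2p)$. Since $(1-1/p)^p\ge\frac14$,
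\begin{equation}\label{eq:G}
G'\le(1-1/p)\,\vartheta G .
\end{equation}
For $t\in[0,1]$ define
\[
\sigma_i(t)=b_i\bigl((1-\gamma)(1-t)+Nt\bigr),\qquad
b_i'(t)=\begin{cases}b_i&\text{if }t<1,\\ Bb_i&\text{if }t=1.\end{cases}
\]
Let $Z$ be a Bernoulli variable with mean $\delta$. Choose $\lambda\in[0,1]$ and $u\in(1-\lambda)\conv V$ to maximize
\[
S=\sum_ix_i\,\E\,A_i(Z)^{1/r},\qquad\text{where}\quad A_i(t)=u_i+\lambda\sigma_i(t)>0 .
\]

\begin{steps}
\item\label{n:foc} We have $\sum_ix_i\E[A_i(Z)^{-1/p}v_i]\le S$ for $v\in V$, and $\sum_ix_i\E[A_i(Z)^{-1/p}\sigma_i(Z)]\le S$.
\pf The pairs $(u,\lambda)$ range over the convex hull of the points $(v,0)$ and $(0,1)$. These are the first-order conditions in the directions of those points.

\item\label{n:base} $(1+G')\sum_ix_i\E[A_i(Z)^{-1/p}b_i'(Z)]\le S$.
\pf Let $W_0=(1-\delta)\sum_ix_ib_iA_i(0)^{-1/p}$ and $W_1=\delta\sum_ix_ib_iA_i(1)^{-1/p}$. Since $A_i(1)\le2NA_i(0)$, we have $W_1\ge\delta\vartheta W_0$. By \eqref{eq:G},
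\[
G'+\gamma\le\bigl(1-\tfrac1{2p}\bigr)\vartheta G=(N-2B)\,\delta\vartheta .
\]
Thus $(G'+\gamma)W_0\le(N-2B)W_1$. As $G'\le1$, it follows that
\[
(1+G')(W_0+BW_1)\le(1-\gamma)W_0+NW_1 .
\]
The right side is at most $S$ by step~\ref{n:foc}.

\item Construction. Let $w$ range over the constant families $w_i(t)=v_i$ with $v\in V$, and the family $w_i(t)=(1+G')b_i'(t)$. Put
\[
f_i^w(t)=x_i\bigl(A_i(t)^{-1/p}w_i(t)-A_i(t)^{1/r}\bigr),\qquad \pi=\frac{b^\kappa}{\one\TR b^\kappa}.
\]
Choose a vector $t$ that is $\delta$-balanced for $\pi$, for each $c\circ b$ with $c\in\mathcal C$, and for each $(f_i^w(1)-f_i^w(0))_i$. These are at most $2m+4$ vectors.

Let $a$, $\sigma$ and $b'$ have entries $A_i(t_i)$, $\sigma_i(t_i)$ and $b_i'(t_i)$. Answer the query with the value $x\TR a^{1/r}$ and the gradient $a^{1/r}$. Add $a$ to $V$, add $c(x,a)$ to $\mathcal C$, and replace $b$ by $b'$.

\item The new normal satisfies (i) and (ii).
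\pf Each $f_i^w$ is convex on $[0,1]$. This is clear for constant $w$, and raising the value at $t=1$ preserves convexity. By the chord bound, balance, and steps~\ref{n:foc} and~\ref{n:base},
\[
\sum_if_i^w(t_i)\le\sum_i\bigl[f_i^w(0)+t_i(f_i^w(1)-f_i^w(0))\bigr]=\sum_i\E f_i^w(Z)\le0 .
\]
This says that $c(x,a)\TR v\le1$ for the old points $v$, and that $(1+G')c(x,a)\TR b'\le1$. For the new point, $c(x,a)\TR a=1$.

\item Every old $c\in\mathcal C$ satisfies (i) and (ii).
\pf By balance and the old (ii), $c\TR\sigma\le(1+N\delta)c\TR b\le1$. Since $a$ is a convex combination of $\sigma$ and old points, $c\TR a\le1$. Balance also gives $c\TR b'\le(1+B\delta)c\TR b$. By \eqref{eq:G},
\[
(1+G')(1+B\delta)\le1+G'+\frac G{2p}\le1+G .
\]

\item\label{n:frac} The $\pi$-mass $\zeta$ of the coordinates with $0<t_i<1$ is at most $\gamma/(4N)$.
\pf Condition (ii) for $c=\one/(2Q)$ gives $1\le b_i\le2Q$. As $\kappa\le\frac12$, we get $\pi_i\le\sqrt{2/Q}$. By the assumption on $Q$, and since $G_*\le\vartheta G$,
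\[
\zeta\le(2m+4)\sqrt{2/Q}\le\frac{2G_*}{(8p)^8}\le\frac{2\vartheta G}{(8p)^8}=\frac\gamma{4N}.
\]

\item Condition (iii) is preserved.
\pf For old points this follows from $b'\succeq b$. For $a$ it is then enough to verify the condition for $\sigma$. Since $p\ge2$,
\[
B^{\kappa-1}=(8p)^{-3-3/p}\le\vartheta/(8p),\qquad\text{so}\quad\delta NB^{\kappa-1}\le\gamma/4 .
\]
By balance, the coordinates with $t_i=1$ have $\pi$-mass at most $\delta$. Separating the cases $t_i=0$, $t_i=1$ and $0<t_i<1$ gives
\[
\frac{\sum_i(b_i')^{\kappa-1}(\sigma_i-b_i')}{\one\TR b^\kappa}\le-\gamma(1-\delta-\zeta)+\delta NB^{\kappa-1}+N\zeta .
\]
By step~\ref{n:frac} and $\delta+\zeta\le\frac12$, the right side is at most $-\frac\gamma2+\frac\gamma4+\frac\gamma4=0$.

\item Q.E.D.
\pf Let $V$ and $b$ be the final objects, for which (ii) holds with $G_{m+1}=G_*$. By (i) and Lemma~\ref{le:interp}, all answers are those of $s=s_V$.

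Condition (i) for $c=\one/(2Q)$ and Jensen's inequality give $s(\one)\le2Q$. Since $\one\in V$, we have $h^*\ge Q^2$. Hence $\err(\one)\le\log2$.

Next, $L=\sum_i(a_i^*)^\kappa$ for some $a^*\in\conv V$. The tangent inequality for $a\mapsto\sum_ia_i^\kappa$ at $b$, together with (iii), gives $L\le\sum_ib_i^\kappa$.

Finally, apply the tangent inequality for $a\mapsto\hat x\TR a^{1/r}$ at the last answer. With (ii), it gives $\hat x\TR((1+G_*)b)^{1/r}\le s(\hat x)$. By Cauchy--Schwarz,
\[
h(\hat x)\ge(1+G_*)^{1/r}\Bigl(\sum_ib_i^\kappa\Bigr)^2\ge(1+G_*)^{1/r}h^* .
\]
As $r\le2$ and $G_*\le1$, we conclude that $\err(\hat x)\ge\frac12\log(1+G_*)\ge G_*/3$.
\end{steps}

\subsection{Proof of Theorem~\ref{th:newton}}\label{ap:newton}

For $\theta\succ0$, let $\xi=\log(\theta/\theta^*)$ and $\omega(\theta)=\max_i\xi_i-\min_i\xi_i$. Rescaling $\theta$ does not change $\omega$. If $s(\theta)=1$, then $\min_i\xi_i\le0\le\max_i\xi_i$ because $s$ is strictly increasing, and so $|\xi_i|\le\omega$. We use Hoeffding's lemma \citep{hoeffding}: for a probability vector $w$ and $c\in\mathbb R$,
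\[
\log\sum_iw_ie^{c\xi_i}\le c\,w\TR\xi+c^2\omega^2/8 .
\]

\begin{steps}
\item\label{e:mu} $\mu^*\le\mu_0\le4\mu^*$.
\pf Let $E_1(\mu)=\sum_i(\eta\mu\beta_i)^{1/2}$ and $E_2(\mu)=\sum_i((1-\eta)(\mu\beta_i/2)^2)^{1/3}$. Then $\mu_0$ is the solution of $\max\{E_1,E_2\}=1$. Put $a_i=\eta\theta_i^*$ and $b_i=(1-\eta)(\theta_i^*)^2$, so that $\sum_i(a_i+b_i)=1$. By \eqref{eq:kkt}, the $i$-th terms of $E_1(\mu^*)$ and $E_2(\mu^*)$ are
\[
\bigl(a_i(a_i+2b_i)\bigr)^{1/2}\in[a_i,a_i+b_i],\qquad
\bigl(b_i(a_i/2+b_i)^2\bigr)^{1/3}\in[b_i,a_i+b_i].
\]
Thus $\frac12\le\max\{E_1,E_2\}\le1$ at $\mu^*$. Multiplying $\mu$ by $4$ at least doubles both functions.

\item\label{e:init} $\omega(\theta^{(0)})\le\frac56\log2$.
\pf By \eqref{eq:kkt},
\[
\frac{z_i(\mu^*)}{\theta_i^*}=\min\Bigl\{\Bigl(1+\frac{2b_i}{a_i}\Bigr)^{1/2},\Bigl(1+\frac{a_i}{2b_i}\Bigr)^{1/3}\Bigr\}\in[1,\sqrt2].
\]
With $k=\mu_0/\mu^*$, which lies in $[1,4]$ by step~\ref{e:mu}, we have $z_i(\mu_0)/z_i(\mu^*)\in[k^{1/3},k^{1/2}]$. Hence $\omega\le\frac12\log2+\frac16\log4$.

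\item\label{e:mean} If $s(\theta)=1$ and $w$ is as in Algorithm~\ref{al:newton}, then $0\le w\TR\xi\le\omega^2/4$.
\pf We have $w=\theta\circ\nabla s(\theta)$. Taking $p=2$, $x=\theta$ and $z=\theta^*$ in \eqref{eq:class} gives $\sum_iw_ie^{-\xi_i}\le1\le\sum_iw_ie^{-2\xi_i}$. Apply Jensen's inequality on the left and Hoeffding's lemma on the right.

\item\label{e:quad} $\omega(\theta^{(m+1)})\le\frac3{16}\,\omega(\theta^{(m)})^2$.
\pf Let $\varphi(t)=\log(e^{2t}\psi(e^t))$. Then $\varphi'(\log\theta_i)=d_i\in[2,3]$ and $\varphi''=(\varphi'-2)(3-\varphi')\in[0,\frac14]$. By \eqref{eq:kkt} and Taylor's theorem,
\[
l_i=-d_i\xi_i+R_i-\log\mu^*,\qquad 0\le R_i\le\omega^2/8 .
\]
Hence $\xi'=\log(y/\theta^*)$ has entries $\xi_i'=(R_i+c)/d_i$, where $c=-\log\mu^*-\bar l$. The choice of $\bar l$ ensures that $w\TR\xi'=w\TR\xi$. Step~\ref{e:mean} therefore forces $-\omega^2/8\le c\le3\omega^2/4$.

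If $c\le0$, all $\xi_i'$ lie in $[\frac c2,\frac c2+\frac{\omega^2}{16}]$. If $c>0$, they lie in $[\frac c3,\frac c2+\frac{\omega^2}{16}]$. Both intervals have length at most $3\omega^2/16$.

\item\label{e:err} If $s(\theta)=1$, then $\err(\theta)\le\frac38\omega^2$.
\pf Let $w^*=\theta^*\circ\nabla s(\theta^*)$, which is proportional to $\beta/\theta^*$. Taking $x=\theta^*$ and $z=\theta$ in \eqref{eq:class} gives $1\le\sum_iw_i^*e^{2\xi_i}$, so $-(w^*)\TR\xi\le\omega^2/4$ by Hoeffding's lemma. A second application gives $\err(\theta)=\log\sum_iw_i^*e^{-\xi_i}\le\omega^2/4+\omega^2/8$.

\item Q.E.D.
\pf Since $\frac3{16}\cdot\frac56\log2<\frac19$, steps~\ref{e:init} and~\ref{e:quad} give $\omega(\theta^{(m)})\le\frac{16}3\,9^{-2^m}$. Step~\ref{e:err} then gives $\err(\theta^{(m)})\le\frac{32}3\,81^{-2^m}$.
\end{steps}

\end{document}
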